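\documentclass{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On the Price of Bandit Information after Small Changes to the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dani, Hayes and Kakade conjectured that in $d$-dimensional online linear optimization, bandit feedback increases the regret by a factor of at most $\sqrt d$. Shamir refuted this with changes to the Euclidean ball that are harmless under full information. We ask whether harmless changes can always restore the conjecture, and show that they can, up to a logarithmic factor. Every convex body, once centered, lies within a factor $1+\eps$ of a polytope on which the price of bandit information is $O(\sqrt{d/\eps}\,\log^2 d)$, for all horizons $T\geq\mathrm{poly}(d)$ at once. The factor $\sqrt{d/\eps}$ is optimal. We deduce that merely taking the convex hull of a finite domain can lower the minimax regret from $\Omega(d\sqrt T)$ to $O(\sqrt{dT}\log^2 d)$, for general bounded losses. At long horizons, this is nearly the largest gap possible for a domain of that cardinality.
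\end{abstract}

\section{Introduction}

In bandit linear optimization, a player faces an adversary for $T$ rounds on a compact domain $W\subset\R^d$. In round $t$ they simultaneously pick a point $w_t\in W$ and a loss vector $x_t$, and the player is told only the number $\ip{x_t,w_t}$. The player wants to keep down the expected regret
\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T\ip{x_t,w_t}-\min_{w\in W}\E\sum_{t=1}^T\ip{x_t,w}.
\end{equation}
Let $R_T(W)$ be its minimax value when all losses lie in $[-1,1]$, and let $F_T(W)$ be the minimax value when $x_t$ is revealed after each round. The ratio $R_T/F_T$ is the \emph{price of bandit information}.

Dani, Hayes and Kakade \cite{DHK} conjectured that the price is at most of order $\sqrt d$. Shamir \cite{Shamir} showed that it can be of order $d$. His examples include a shifted ball and a cylinder, which behave like the ordinary ball under full information. The bound $R_T=O(d\sqrt{T\log T})$ holds on every domain \cite{BCK}, and better bounds have required special structure:
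\begin{itemize}
\item On a set of $N$ points, the regret is $O(\sqrt{dT\log N})$ \cite{BCK}.
\item On the Euclidean ball it is $O(\sqrt{dT\log T})$ \cite{BCK}. A high-probability version was obtained recently \cite{Mayo}.
\item On $\ell_p$ balls it is $\tilde O(\sqrt{dT})$ for $p\le2$, but of order $d\sqrt T$, up to logarithms, for $p>2$ and large $T$ \cite{BCL}. See \cite{EPM} for refinements with i.i.d.\ losses.
\item On smooth, symmetric, strongly convex sets it is $\tilde O(\sqrt{dT})$, with a constant depending on the curvature and on a ratio of outer to inner radii \cite{KRAP}.
\end{itemize}

This paper asks the converse of Shamir's question, which to our knowledge has not been considered: \emph{if harmless changes to a domain can break the conjecture, can harmless changes always repair it?}

Our main result is that they can. Given any domain, take its convex hull, move the centroid to the origin, and stretch the points of a fine net by suitable random factors between $1$ and $1+\eps$. On the resulting polytope, the price is $O(\sqrt{d/\eps}\log^2d)$. We assume no symmetry, curvature or closeness to a Euclidean ball. Neither the polytope nor the bound on the price depends on $T$. We also show that every domain within a factor $1+\eps$ of Shamir's cylinder has price $\Omega(\sqrt{d/\eps})$. So as the permitted change grows from $1/d$ to a constant, the worst price falls from $d$ to $\sqrt d$, at a rate that we determine up to logarithms.

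Our second result concerns convex hulls. Shamir warned that a lower bound for $W$ need not transfer to $\conv W$. His example restricts the losses to a finite set and decodes them from the digits of a single observation. This leaves open whether convex combinations help against general bounded losses. We show that they do: there is a finite set with regret $\Omega(d\sqrt T)$ whose hull has regret $O(\sqrt{dT}\log^2d)$. We complement this with an $\Omega(\sqrt{dT})$ lower bound, at long horizons, for every polytope that spans $\R^d$.

\subsection{Techniques and Main Ideas}

We give an informal outline, in terms of gains rather than losses. Let $\Lambda$ be the regret we aim for.

Queries around the origin are very informative, but earn nothing. A player whose cumulative gain is $\lambda$ can afford them with probability $\gamma\approx\Lambda/\lambda$, as in the algorithms for the ball \cite{AR,BCK}. With these queries, exponential weights at temperature $s$, on $e^k$ points of diameter $D$, pays about $D^2/(\gamma s)$ per round for variance. At $s\approx\eps\lambda/k$ this is $kD^2/(\eps\Lambda)$, which does not grow with $\lambda$. The difficulty is the usual entropy term $sk\approx\eps\lambda$, which can be linear in $T$.

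Stretching removes this term. It gives each point a random bonus proportional to $\lambda$. If the bonuses are exponentially distributed, then only $\mathrm{poly}(d)$ points come within $s$ of the best. This holds for \emph{every} cumulative gain vector simultaneously, so it does not help the adversary to know the bonuses. Doubling the temperature when $\lambda$ doubles then costs $O(s\log d)$ instead of $sk$. After $O(\log d)$ doublings the temperature reaches $\Lambda$, and from then on the player can do without the origin.

A single scale loses too much on general bodies, so we apply the idea at each level of a chaining tree. At every level $kD^2=O(G^2)$, where $G$ is a Gaussian width. In John's position, $G\sqrt T=O(\sqrt d\,F_T)$.

Several ingredients are borrowed. Chained and nested exponential weights appear in \cite{CL99,MMRZ}. Exponential perturbations were used for online learning in \cite{KV}, and the count of near-ties for a fixed score vector follows \cite{MPVX}. Our potential argument is of the standard kind \cite{CL06}, with a reweighting as in \cite{GSE}. Our lower bounds use Shamir's device of placing noise in the direction normal to a face. The new step is to build the perturbation into the domain and show that it works for all losses at once.

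\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $B$ and $B'$ for the unit balls of $\R^d$ and $\R^{d-1}$. We split vectors as $w=(w_1,w')\in\R\times\R^{d-1}$. The support function of $W$ is $h_W(y)=\max_{w\in W}\ip{y,w}$. Throughout, $d\geq2$, and $c,C$ are positive universal constants that may change from line to line.

A vector $x$ is \emph{valid} for $W$ if $|\ip{x,w}|\le1$ for all $w\in W$. The adversary must use valid vectors. Our upper bounds on (\ref{eq:regret}) allow it to react to past plays, while our bandit lower bounds use i.i.d.\ vectors. Since $W$ and $\conv W$ have the same valid vectors and the same optimal values, $R_T(\conv W)\le R_T(W)$.

Under full information, a point of $\conv W$ can be replaced by a random point of $W$ with that mean. Online gradient descent therefore gives $F_T(W)=O(\sqrt T)$ whenever $\conv W$ has bounded diameter and contains a ball of radius $1/2$.

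We use the following standard facts. Here and below, $g$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{John's theorem} (see \cite{Ball}). If the unit ball is the least-volume ellipsoid containing a convex body, there are unit vectors $u_i$ in the body and weights $\pi_i>0$ with $\sum\pi_iu_iu_i^\top=I$ and $\sum\pi_iu_i=0$. By Carath\'eodory's theorem, $d^2$ vectors suffice for the first identity.
\item \emph{Sudakov's inequality} (see \cite{Ver}). For $k\geq1$, a set $V$ can be covered by at most $e^k$ balls of radius $C\,\E h_V(g)/\sqrt k$.
\item \emph{Optimal design} \cite{KW}. If a finite set $W$ spans $\R^d$, some distribution on $W$ has a second moment matrix $\Pi$ with $w^\top\Pi^{-1}w\le d$ for all $w\in W$.
\item \emph{The mean central limit theorem} \cite{Gol}. A sum $S$ of $n$ independent random signs can be coupled with a standard normal $\zeta$ so that $\E|S-\sqrt n\,\zeta|\le1$.
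\end{itemize}

\section{Restoring the Conjecture}

\begin{theorem}\label{thm:body}
Let $K\subset\R^d$ be a convex body with centroid at the origin, and let $\eps\in[1/d,1]$. There is a polytope $P$ with $K\subseteq P\subseteq(1+\eps)K$ such that, for all $T\geq Cd^6$,
\[
R_T(P)\le C\sqrt{d/\eps}\;\log^2(d)\,\min\{F_T(K),F_T(P)\}.
\]
\end{theorem}

To apply this to an arbitrary domain, take the hull, translate it, and work in its span. For a fixed set of loss vectors, these steps do not change the full-information regret. Any vector that was valid before them is valid afterwards, once halved.

The player in Thm.~\ref{thm:body} competes with the best point of $P$ itself. Playing in $(1+\eps)K$ while competing only with $K$ would be a much easier task, since the surplus would pay for exploration at a constant rate. Here there is no surplus.

The theorem follows from a statement about finite sets.

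\begin{theorem}\label{thm:stretch}
Let $\eps\in[1/d,1]$, and let $V\subset\R^d$ have at most $d^{6d}$ points, with the origin in the interior of $\conv V$. There are factors $1\le\rho(v)\le(1-\eps/4)^{-1}$ such that $P=\conv\{\rho(v)v:v\in V\}$ satisfies
\[
R_T(P)\le C\sqrt{d/\eps}\;\log^2(d)\,F_T(U)
\]
for all $T\geq Cd^6$ and all domains $U$ with $\frac12\conv V\subseteq\conv U\subseteq2\conv V$.
\end{theorem}

All proofs are in Sec.~\ref{sec:proofs}. The strategy keeps a weight for each point of $V$, so it is not computationally efficient. We do not know whether any logarithmic factor is needed.

Shamir traced the hardness of the cylinder to its flat ends, and later upper bounds relied on curvature \cite{BCL,KRAP}. Yet the boundary of $P$ consists entirely of flat pieces. What our proof needs is that no linear function has too many nearly optimal vertices.

\section{How Large a Change Is Needed}

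Shamir's lower bound for the cylinder $Z=[-1,1]\times B'$ weakens gradually as the ends are allowed to bend.

\begin{theorem}\label{thm:cyl}
Let $\eps\in[1/d,1]$ and $b\in[0,2]\times2B'$. If a domain $U$ satisfies
\[
b+\left(\{1\}\times\tfrac12B'\right)\subseteq\conv U\subseteq b+\left([-2,1+\eps]\times2B'\right),
\]
then $R_T(U)\geq c\sqrt{dT/\eps}$ for all $T\geq d/\eps^3$.
\end{theorem}

This covers every domain whose hull lies between $Z$ and $(1+\eps)Z$. After reflecting the first coordinate if needed, it also covers every translate of such a domain whose hull contains the origin. All these domains have $F_T=O(\sqrt T)$, so the factor $\sqrt{d/\eps}$ in Thm.~\ref{thm:body} cannot be improved. Taking $\eps=1/d$ recovers Shamir's $\Omega(d\sqrt T)$ bound for $T\geq d^4$, with bounded losses, and shows that it survives all changes of relative size $1/d$.

\section{From a Finite Domain to Its Convex Hull}

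Thm.~\ref{thm:stretch} both stretches $V$ and takes a convex hull. The next result shows that neither step is enough alone.

\begin{theorem}\label{thm:hull}
There is a set $V\subset\R^d$ of at most $5^d$ points, and a set $W=\{\rho(v)v:v\in V\}$ with $1\le\rho(v)\le4/3$, such that for all $T\geq Cd^6$,
\[
\min\{R_T(V),\,R_T(\conv V),\,R_T(W)\}\geq c\,d\sqrt T,
\qquad
R_T(\conv W)\le C\sqrt{dT}\log^2d.
\]
\end{theorem}

The set $V$ is a net of the two rims of the cylinder. Every point of $W$ has a large first coordinate, so noise in that coordinate masks every observation. A convex combination of points from opposite rims cancels the noise, whereas a random choice between them does not. No decoding of digits is involved. The strategy uses least-squares estimates, and plays only points of $W$ and $2^d$ further points of constant norm.

The gap between $W$ and $\conv W$ is close to the largest possible.

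\begin{theorem}\label{thm:poly}
Let $d\geq3$, and let $W$ be a set of $N$ points spanning $\R^d$. For all $T\geq T_0(W)$,
\[
c\sqrt{dT}\le R_T(\conv W)\le R_T(W)\le C\sqrt{dT\log N}.
\]
\end{theorem}

The last inequality is from \cite{BCK}. The first extends Shamir's regret bound for the simplex and the $\ell_1$ ball to all polytopes. Thus, at long horizons, taking the hull saves at most a factor $O(\sqrt{\log N})$. For $N\le5^d$ this is $O(\sqrt d)$, which Thm.~\ref{thm:hull} attains up to a factor $O(\log^2d)$.

\section{Proofs}\label{sec:proofs}

We work with gain vectors $y_t=-x_t$ throughout.

\subsection{Proof of Thm.~\ref{thm:stretch}}

Let $\|y\|_*=\max_{v\in V}|\ip{y,v}|$. The game is unchanged if we apply an invertible linear map to the domain and its inverse transpose to the gains. So we may assume that $B$ is the least-volume ellipsoid containing the unit ball of $\|\cdot\|_*$. Then $|y|\le\|y\|_*$ for all $y$, and $I=\sum_{i\le d^2}\pi_iu_iu_i^\top$ with $\|u_i\|_*=1$ and $\sum\pi_i=d$. In particular, $|v|^2=\sum\pi_i\ip{u_i,v}^2\le d$ for $v\in V$. Put
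\[
G=\E\|g\|_*\geq\E|g|\geq\sqrt{d/2}.
\]
Since $\|y\|_*=\max\{h_V(y),h_V(-y)\}$ and $h_V\geq0$, we have $G/2\le\E h_V(g)\le G$.

\begin{lemma}\label{lem:full}
For $U$ as in the theorem and $T\geq64d^4$, we have $F_T(U)\geq cG\sqrt{T/d}$.
\end{lemma}
\begin{proof}
Let $n_i=\lceil T\pi_i/(2d)\rceil$, so that $\sum n_i\le T$. Before the game, draw a sequence that contains $\pm u_i/2$ in $n_i$ rounds for each $i$, with independent random signs, and zero in the other rounds. These vectors are valid for $U$, and every player has average gain zero. So the average regret is at least $\frac14\E h_V(\sum S_iu_i)$, where $S_i$ is the sum of the signs attached to $u_i$.

Couple the $S_i$ with independent normals $\sqrt{n_i}\zeta_i$. The vector $\sum\sqrt{n_i}\zeta_iu_i$ has covariance at least $\frac T{2d}I$. As $h_V$ is convex and $1$-Lipschitz for $\|\cdot\|_*$,
\[
\E h_V\Big(\sum S_iu_i\Big)\geq\sqrt{\tfrac T{2d}}\,\E h_V(g)-d^2\geq\tfrac G2\sqrt{\tfrac T{2d}}-d^2\geq\tfrac G4\sqrt{\tfrac T{2d}}.\qedhere
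\]
\end{proof}

It remains to construct $P$ with $R_T(P)=O(G\sqrt{T/\eps}\log^2d)$.

\paragraph{The polytope.}
Let $m=\lceil\log_2(6d\log d)\rceil$. There are nested partitions $\cP_0=\{V\},\cP_1,\dots,\cP_m$ of $V$, with $\cP_m$ the partition into singletons, such that
\begin{equation}\label{eq:tree}
\log|\cP_i|\le2^{i+1},\qquad\operatorname{diam}A\le CG\,2^{-i/2}\quad(A\in\cP_i).
\end{equation}
Indeed, for $0<i<m$, take the common refinement of the partitions given by Sudakov's inequality with $k=2,4,\dots,2^i$. For $i=0$, use $|v|\le\sqrt{\pi/2}\,G$. We view the cells as nodes of a tree, treating cells at different levels as different nodes. Let $A_i(v)$ be the level-$i$ cell containing $v$.

Attach an independent exponential variable $X_A$ of mean one to each non-root node, and define
\[
\beta_i=\frac{\eps}{m2^{i+4}},\qquad
\kappa(v)=1-\sum_{i=1}^m\beta_iX_{A_i(v)},\qquad
\rho(v)=\frac1{\kappa(v)},\qquad w(v)=\rho(v)v.
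\]
Let $W=\{w(v):v\in V\}$ and $P=\conv W$. For $\theta\in\R^d$ and $\lambda\in\R$, define the scores
\begin{equation}\label{eq:score}
z_v=\ip{\theta,v}-\kappa(v)\lambda=\kappa(v)\big(\ip{\theta,w(v)}-\lambda\big),\qquad z_A=\max_{v\in A}z_v.
\end{equation}

\begin{lemma}\label{lem:ties}
With positive probability, $\kappa(v)\in[1-\eps/4,1]$ for all $v$, and for all $\theta\in\R^d$, $\lambda>0$, $1\le i\le m$ and $A\in\cP_{i-1}$,
\[
\sum_{A'\text{ child of }A}\exp\left(\frac{2(z_{A'}-z_A)}{\beta_i\lambda}\right)\le Cd^3.
\]
\end{lemma}
\begin{proof}
By (\ref{eq:tree}), with probability at least $1-\sum_{i\geq1}e^{-2^{i+1}}>0.9$ we have
\begin{equation}\label{eq:bounded}
X_A\le2^{i+2}\quad\text{for all }i\geq1\text{ and }A\in\cP_i.
\end{equation}
This gives the claim on $\kappa$.

Next, consider finitely many variables $Y_l=X_l-n_l$, where the $n_l$ are fixed and the $X_l$ are independent exponentials of mean one. Let $N_j$ be the number of them within $j$ of their maximum. For every integer $k\geq1$,
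\[
\Pr(N_j>k)\le(1-e^{-j})^k.
\]
To see this, assume there are more than $k$ variables. Condition on the set of indices of the $k$ largest and on the values of all the others, the largest of which we call $\tau$. The top $k$ variables are then independent, and by memorylessness each exceeds $\tau+j$ with probability at least $e^{-j}$. If $N_j>k$, none of them does.

Apply this with $k=\lceil Hje^j\rceil$ for $j=1,2,\dots$, where $H\geq1$. With probability at least $1-2e^{-H}$,
\begin{equation}\label{eq:fixed}
\sum_le^{2(Y_l-\max Y)}\le\sum_{j\geq1}N_je^{-2(j-1)}\le CH.
\end{equation}

We now make this uniform in $\theta$ and $\lambda$. Fix $A\in\cP_{i-1}$ and condition on the variables at all levels other than $i$. Put $\vartheta=\theta/(\beta_i\lambda)$. For $v$ in a child $A'$ of $A$,
\[
z_v/(\beta_i\lambda)=f_v(\vartheta)+X_{A'},
\]
where the $f_v$ are fixed affine functions. Define the deficits and their truncated integer parts,
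\[
D_{A'}=\max_{v\in A}f_v(\vartheta)-\max_{v\in A'}f_v(\vartheta),\qquad
n_{A'}=\min\{\lfloor D_{A'}\rfloor,k_0\},\qquad k_0=2^{m+2}+1.
\]
The vector $(n_{A'})$ is determined by the signs of the affine functions $f_v-f_{v'}-j$, for $v,v'\in A$ and $j=0,\dots,k_0$. A family of $k$ affine functions on $\R^d$ has at most $(2k+1)^d$ sign patterns. So only $\exp(O(d^2\log d))$ vectors $(n_{A'})$ arise as $\vartheta$ varies, and this list does not depend on the level-$i$ variables.

There are at most $m|V|$ internal nodes. Taking $H=Cd^3$, a union bound shows that with probability at least $0.9$, (\ref{eq:fixed}) holds for $Y_{A'}=X_{A'}-n_{A'}$ at every node and for every vector on its list.

Suppose that (\ref{eq:bounded}) holds too. Some child has $n_{A'}=0$ and hence $Y_{A'}\geq0$, while children with $n_{A'}=k_0$ have $Y_{A'}<0$. So the child maximizing $Y_{A'}$ has $D_{A'}<n_{A'}+1$. It follows that $\max_{A'}(X_{A'}-D_{A'})\geq\max Y-1$. Also, $X_{A'}-D_{A'}\le Y_{A'}$ for every child. The sum in the lemma is therefore at most $e^2$ times the sum in (\ref{eq:fixed}).
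\end{proof}

Fix such a realization, which does not depend on $T$. Since $\conv V\subseteq P$, every gain vector valid for $P$ has $|y|\le\|y\|_*\le1$.

\paragraph{The potential.}
Given temperatures $s_1,\dots,s_m>0$, set $\Phi_{\{v\}}=z_v$ at the leaves, and
\[
\Phi_A=s_i\log\sum_{A'\text{ child of }A}e^{\Phi_{A'}/s_i}\qquad(A\in\cP_{i-1}).
\]
Write $\Phi$ for the value at the root. Each $\Phi_A$ is at least $z_A$, is increasing in the values below it, and rises by $a$ if they all rise by $a$. Let $p$ be the distribution on $V$ obtained by descending the tree with probabilities $p(A'|A)=e^{(\Phi_{A'}-\Phi_A)/s_i}$. By the chain rule, $\partial\Phi_A/\partial z_v=p(v|A)$.

Let $\E_i$ denote expectation over a pair $(v,v')$ obtained by drawing $A\in\cP_{i-1}$ from $p$, and then drawing $v,v'$ independently from $p(\cdot|A)$. Both $v$ and $v'$ have law $p$.

\begin{lemma}\label{lem:step}
If $\max_v|\Delta_v|\le\min_is_i/(2m)$, then
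\[
\Phi(z+\Delta)-\Phi(z)\le\sum_vp(v)\Delta_v+e\sum_{i=1}^m\frac{\E_i(\Delta_v-\Delta_{v'})^2}{s_i}.
\]
\end{lemma}
\begin{proof}
Let $\delta_A$ be the change in $\Phi_A$, and let $p_\tau$ be the distribution at $z+\tau\Delta$, for $\tau\in[0,1]$. No node value moves by more than $\max|\Delta_v|$. So each transition probability changes by a factor of at most $e^{1/m}$, and $p_\tau(v|A)\le e\,p(v|A)$. Since $\delta_A=\int_0^1\sum_vp_\tau(v|A)\Delta_v\,d\tau$, Jensen's inequality gives
\[
(\delta_A-a)^2\le e\sum_vp(v|A)(\Delta_v-a)^2\qquad\text{for every }a\in\R.
\]
Now let $A\in\cP_{i-1}$ and $a=\Delta_{v'}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then the last display for each child,
\[
\delta_A=a+s_i\log\sum_{A'}p(A'|A)e^{(\delta_{A'}-a)/s_i}
\le\sum_{A'}p(A'|A)\delta_{A'}+\frac e{s_i}\sum_vp(v|A)(\Delta_v-\Delta_{v'})^2.
\]
Average over $v'\sim p(\cdot|A)$, multiply by $p(A)$, and sum over all internal nodes.
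\end{proof}

\paragraph{The strategy.}
Let $\Lambda=G\sqrt{T/\eps}$. The assumptions $T\geq Cd^6$ and $\eps\geq1/d$ make $\Lambda$ at least a large multiple of $d^3/\eps$. Since $m/\beta_m=O(d\log^3(d)/\eps)$, we have
\begin{equation}\label{eq:large}
\Lambda\geq32\,m\,d^{3/2}/\beta_m.
\end{equation}
Let $J=O(\log d)$ be the least integer with $2^{J-1}\beta_m\geq1$. The player keeps a state $(\theta,\lambda)$, initially zero, and passes through epochs $j=0,\dots,J$. Epoch $j<J$ ends after the first round in which $\lambda\geq2^{j+1}\Lambda$. Epoch $J$ lasts until the end of the game. In epoch $j$, the temperatures and the exploration probability are
\[
s_i=\Lambda\min\{1,2^{j-1}\beta_i\},\qquad
\gamma=\begin{cases}2^{-j-1}&j<J,\\4md/\Lambda&j=J.\end{cases}
\]
Note that $\gamma\le1/2$. In each round the player computes $p$ from the scores (\ref{eq:score}), and draws a vector $a$ as follows.
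\begin{itemize}
\item With probability $1-\gamma$, it draws $v$ with probability proportional to $p(v)\kappa(v)$, plays $a=w(v)$, and sets $\Delta\lambda=\ip{y,a}/(1-\gamma)$.
\item With probability $\gamma$, it explores and sets $\Delta\lambda=0$. If $j<J$, it draws $a$ uniformly from $\{\pm1\}^d$ and plays $\eta a$, where $\eta>0$ is fixed so that $\eta\sqrt d\,B\subseteq P$. (For symmetric $V$ we can take $\eta=1/\sqrt d$.) If $j=J$, it draws $a$ from an optimal design on $W$ and plays $a$.
\end{itemize}
In all cases it learns $\ip{y,a}$. With $M=\E[aa^\top]$, it then adds $\Delta\lambda$ to $\lambda$, and adds $\hat y=M^{-1}a\ip{y,a}$ to $\theta$.

\paragraph{One round.}
Condition on the past and on the current $y$. Clearly $\E\hat y=y$ and $|\Delta\lambda|\le2$. For a uniform sign vector $a$ we have $\E\ip{a,u}^2\ip{a,y}^2\le3|u|^2$ for all $u$, and for $a\in W$ we have $\ip{a,y}^2\le1$. Hence $\E[aa^\top\ip{a,y}^2]\preceq3M$. Together with the definition of $M$ and $\kappa\le1$, this gives
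\begin{equation}\label{eq:cov}
\E[\hat y\hat y^\top]\preceq3M^{-1},\qquad
M\succeq\tfrac12\sum_vp(v)vv^\top,\qquad
M\succeq\gamma I\ \text{ if }j<J.
\end{equation}
The scores change by $\Delta_v=\ip{\hat y,v}-\kappa(v)\Delta\lambda$. By the choice of sampling weights,
\[
\E\Delta\lambda=\frac{\sum_vp(v)\ip{y,v}}{\sum_vp(v)\kappa(v)},
\qquad\text{so}\qquad\E\sum_vp(v)\Delta_v=0.
\]

We check the hypothesis of Lemma~\ref{lem:step}. If $j<J$, then $|v|\le\sqrt d$ and $|a|\,|\ip{a,y}|\le2d$ give $|\Delta_v|\le2d^{3/2}/\gamma+2\le2^{j+3}d^{3/2}$. The smallest temperature is $2^{j-1}\beta_m\Lambda$, so (\ref{eq:large}) suffices. If $j=J$, then $w^\top M^{-1}w\le d/\gamma$ on $W$. By Cauchy--Schwarz, $|\Delta_v|\le d/\gamma+2\le\Lambda/(2m)$, and all temperatures equal $\Lambda$.

To bound the second-order term, note that
\[
(\Delta_v-\Delta_{v'})^2\le2\ip{\hat y,v-v'}^2+\eps^2.
\]
As $s_i\geq\beta_i\Lambda/2$, the $\eps^2$ terms contribute $O(m2^m/\Lambda)=O(G^2\log^2(d)/\Lambda)$ in total. For the other terms, we use (\ref{eq:cov}) in two ways:
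\begin{itemize}
\item If $s_i=\Lambda$, then $\E\,\E_i\ip{\hat y,v-v'}^2\le12\sum_vp(v)\,v^\top M^{-1}v\le24d$. Level $i$ contributes $O(G^2/\Lambda)$.
\item If $s_i<\Lambda$, then $j<J$ and $\gamma s_i=\beta_i\Lambda/4$. By (\ref{eq:tree}), $\E\ip{\hat y,v-v'}^2\le CG^22^{-i}/\gamma$. Level $i$ contributes $O(G^22^{-i}/(\beta_i\Lambda))=O(mG^2/(\eps\Lambda))$.
\end{itemize}
So each round increases $\Phi$ by $O(G^2\log^2(d)/(\eps\Lambda))$ in expectation.

\paragraph{A change of epoch.}
When epoch $j$ ends we have $\lambda\geq2^{j+1}\Lambda$, so the new temperatures satisfy $s_i\le\beta_i\lambda/2$. The temperatures that change are those that were below $\Lambda$, and they belong to the levels $i>i_0$ for some $i_0$. Their old values halve from one level to the next, so their new values sum to at most $4\Lambda$.

By Lemma~\ref{lem:ties} and induction from the leaves, every $A\in\cP_{i_0}$ has new value
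\[
\Phi_A\le z_A+\log(Cd^3)\sum_{i>i_0}s_i\le z_A+4\Lambda\log(Cd^3).
\]
Its old value was at least $z_A$, and the temperatures above it are unchanged. Thus $\Phi$ rises by $O(\Lambda\log d)$.

\paragraph{The regret.}
Initially $\Phi\le\sum_is_i\log|\cP_i|\le\Lambda$. There are $T$ rounds and $O(\log d)$ changes of epoch, so at the end of the game
\[
\E\Phi\le C\Big(\Lambda+\frac{G^2T}{\eps\Lambda}\Big)\log^2d=O(\Lambda\log^2d).
\]
Since $\Phi\geq z_v$, $\kappa(v)\geq3/4$ and $\E\theta=\E\sum_ty_t$, Eq.~(\ref{eq:score}) gives
\begin{equation}\label{eq:almost}
\E\sum_t\ip{y_t,w}-\E\lambda\le C\Lambda\log^2d
\end{equation}
for all $w\in W$, and hence for all $w\in P$.

Finally, we compare $\lambda$ with the actual gain. Outside exploration rounds, the player gains exactly $\lambda-\sum_t\gamma_t\Delta\lambda_t$. During epoch $j<J$, $\lambda$ starts nonnegative and never exceeds $2^{j+1}\Lambda+2$, so this epoch contributes at most $\Lambda+1$ to the sum. Its exploration rounds have expected gain zero, by symmetry. In epoch $J$, the contribution to the sum and the expected loss from exploration are each $O(mdT/\Lambda)=O(\Lambda\log d)$. So the expected gain is at least $\E\lambda-O(\Lambda\log d)$.

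With (\ref{eq:almost}), this gives $R_T(P)=O(G\sqrt{T/\eps}\log^2d)$, and Lemma~\ref{lem:full} completes the proof. \qed

\subsection{Proof of Thm.~\ref{thm:body}}

A convex body with centroid at the origin satisfies $-K\subseteq dK$ (see \cite{Sch}), so $K\subseteq d(K\cap-K)$. Let $V_0$ be a maximal $(\eps/4)$-separated subset of $K$, in the norm whose unit ball is $K\cap-K$. Comparing volumes, $|V_0|\le(1+8d/\eps)^d\le d^{6d}$.

By maximality, $K\subseteq V_0+\frac\eps4K$, so $h_{V_0}\geq(1-\eps/4)h_K$. The set $V=(1-\eps/4)^{-1}V_0$ therefore satisfies $K\subseteq\conv V\subseteq(1-\eps/4)^{-1}K$. Thm.~\ref{thm:stretch} gives a polytope with
\[
K\subseteq P\subseteq(1-\eps/4)^{-2}K\subseteq(1+\eps)K,
\]
and its bound applies with both $U=K$ and $U=P$. \qed

\subsection{Proof of Thm.~\ref{thm:cyl}}

All our bandit lower bounds use gains $y_t=\mu+Q\xi_t$. Here $Q$ is a fixed matrix, and the entries of the vectors $\xi_t$ are independent, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The \emph{record} of a game consists of the player's random seed and its observations. Let $\mathbb P_\mu$ be its law. The next lemma replaces the usual use of Pinsker's inequality, which is unavailable for bounded noise.

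\begin{lemma}\label{lem:tv}
Let $D=\E_\mu\sum_t\ip{\mu-\tilde\mu,w_t}^2/|Q^\top w_t|^2$, with $0/0=0$. The total variation distance between $\mathbb P_\mu$ and $\mathbb P_{\tilde\mu}$ is at most $3D^{1/3}$.
\end{lemma}
\begin{proof}
Write $H^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. Since $\int((\sqrt f)')^2=\pi^2/4$, shifting $f$ by $\delta$ gives $H^2\le3\delta^2$. Shifting $\xi$ by $\delta Q^\top w/|Q^\top w|^2$ shifts $\ip{Q\xi,w}$ by $\delta$. By subadditivity and data processing, the two conditional laws of observation $t$ therefore have $H^2\le3d_t$, where $d_t$ is the $t$-th summand in $D$.

Fix $b>0$, and stop the game just before the first round in which $\sum_td_t$ would exceed $b$. The affinity $\int\sqrt{pq}$ of round $t$ is at least $1-3d_t/2$. By backward induction, from any history with unused budget $b'$, the rest of the stopped record has affinity at least $1-3b'/2$. So the stopped records are at total variation distance at most $\sqrt{3b}$.

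Under $\mathbb P_\mu$, the game is stopped with probability at most $D/b$. Hence $\mathbb P_\mu(E)-\mathbb P_{\tilde\mu}(E)\le D/b+\sqrt{3b}$ for every event $E$. Take $b=D^{2/3}$, or let $b\to0$ if $D=0$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $n=d-1$ and $\mu=(a,r\sigma/\sqrt n)$, with $\sigma$ uniform on $\{\pm1\}^n$. If $u\in2B'$ is a function of the record, then
\[
\E\ip{\mu',u}\le4r\bar D^{1/6},\qquad\text{where }\bar D=\frac{4r^2}{n^2}\,\E\sum_t\frac{|w_t'|^2}{|Q^\top w_t|^2}.
\]
\end{lemma}
\begin{proof}
Let $\hat\sigma=\E[\sigma\mid\text{record}]$. Then $\E|\hat\sigma_i|$ is the total variation distance between the laws of the record given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, it is at most the average distance between the law under $\sigma$ and the law under $\sigma$ with entry $i$ flipped. Lemma~\ref{lem:tv} and Jensen's inequality give $\E|\hat\sigma|^2\le\sum_i\E|\hat\sigma_i|\le3n\bar D^{1/3}$. Finally, $\E\ip{\sigma,u}=\E\ip{\hat\sigma,u}\le2(\E|\hat\sigma|^2)^{1/2}$.
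\end{proof}

To prove the theorem, let $r=c_0\sqrt{n/(\eps T)}$ for a small constant $c_0$, let $a=r/(8\eps)$, and use
\[
\mu=(a,r\sigma/\sqrt n),\qquad Q=\tfrac1{16}\operatorname{diag}(1,n^{-1/2},\dots,n^{-1/2}).
\]
As $T\geq d/\eps^3$, we have $r\le c_0\eps$, so $a,r\le1/16$. Thus $|y_1|+|y'|\le1/4$, and the gains are valid because $U\subseteq4Z$.

Write $w_t=b+u_t$, and let $\bar u$ be the average of the $u_t$. Call round $t$ \emph{low} if $u_{t,1}<1/2$, and let $L$ be the expected number of low rounds. The best point has mean gain at least $\ip{\mu,b}+a+r/2$, and $u_{t,1}\le1+\eps$ in every round. So the regret, averaged over $\sigma$, is at least
\[
\frac{rT}2-a\eps T+\frac{aL}2-T\,\E\ip{\mu',\bar u'}
=\frac{3rT}8+\frac{aL}2-T\,\E\ip{\mu',\bar u'}.
\]
There are two cases:
\begin{itemize}
\item If $L\geq32\eps T$, then $aL/2\geq2rT\geq T\,\E\ip{\mu',\bar u'}$, and the regret is at least $3rT/8$.
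\item Suppose that $L<32\eps T$. The ratio $|w_t'|^2/|Q^\top w_t|^2$ is always at most $256n$. It is at most a constant in rounds that are not low, since there $w_{t,1}\geq1/2$ and $|w_t'|\le4$. As $n\eps\geq1/2$, we get $\bar D\le Cr^2(T+n\eps T)/n^2\le Cc_0^2$. For small $c_0$, Lemma~\ref{lem:signs} shows that the regret is at least $rT/4$.
\end{itemize}
In both cases, some $\sigma$ gives regret at least $c\sqrt{dT/\eps}$. \qed

\subsection{Proof of Thm.~\ref{thm:hull}}

Let $S$ be a symmetric $\frac12$-net of the unit sphere of $\R^{d-1}$ with at most $2\cdot5^{d-1}$ points, and let $V=\{-1,1\}\times S$. Then $[-1,1]\times\frac12B'\subseteq\conv V\subseteq Z$, so $F_T(V)=O(\sqrt T)$. Thm.~\ref{thm:stretch} with $\eps=1$ gives $W$ and the upper bound. Thm.~\ref{thm:cyl} with $\eps=1/d$ and $b=0$ gives the lower bound for $\conv V$.

All points of $V$ and $W$ have $1\le|w_1|\le2$ and $|w'|\le2$. On either domain, use
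\[
\mu=(0,r\sigma/\sqrt n),\qquad r=c_0n/\sqrt T\le\tfrac14,\qquad Q=\operatorname{diag}(\tfrac14,0,\dots,0).
\]
These gains are valid, the best point has mean gain at least $r/2$, and $\bar D\le256r^2T/n^2=256c_0^2$. By Lemma~\ref{lem:signs}, for small $c_0$ the average regret is at least $rT/4\geq c\,d\sqrt T$. \qed

\subsection{Proof of Thm.~\ref{thm:poly}}

Only the first inequality needs proof. Constants written $C_W$ may depend on $W$, but not on $T$ or on the player.

We first find a large face far from the origin. Take a facet of $\conv(W\cup-W)$, lying in the hyperplane $\ip{\nu,\cdot}=1$. The vector $\nu$ is valid. The facet spans $\R^d$, and its vertices belong to $W_+\cup-W_-$, where $W_\pm=\{w\in W:\ip{\nu,w}=\pm1\}$. So one of $W_\pm$ spans at least $d/2$ dimensions. Replacing $\nu$ by $-\nu$ if necessary, $\conv W_+$ has affine dimension $k\geq\lceil d/2\rceil-1\geq d/4$.

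By John's theorem, there are an affine map $L$ from $\conv W_+$ into the unit ball of $\R^k$, and a random unit vector $u$ in its image, with $\E u=0$ and $\E uu^\top=I/k$. The affine hull of $W_+$ misses the origin, so $L$ extends to a linear map on $\R^d$. Put $\delta(w)=1-\ip{\nu,w}\geq0$. Since $W$ is finite,
\begin{equation}\label{eq:face}
|Lw|^2\le1+C_W\delta(w)
\end{equation}
holds on $W$, and hence on $\conv W$ by convexity.

Let $r=c_0\sqrt{k/T}$, and consider the means $\mu_0=\nu/4$ and $\mu_u=\nu/4+rL^\top u$. Use the $d\times(d+1)$ noise matrix $Q=[\,\nu/4\ \ \eta I\,]$. For a small $\eta=\eta(W)>0$ and large $T$, all gains are valid. We have $|Q^\top w|^2=\ip{\nu,w}^2/16+\eta^2|w|^2$. Using the first term and (\ref{eq:face}) when $\delta(w)\le1/2$, and the second term otherwise,
\[
|Lw|^2/|Q^\top w|^2\le64+C_W\delta(w).
\]

The regret under $\mu_0$ is $\frac14\E_{\mu_0}\sum_t\delta(w_t)$. If it is at least $\sqrt{kT}$, we are done. Otherwise, let $D_u$ be the quantity in Lemma~\ref{lem:tv} for the pair $(\mu_0,\mu_u)$. Averaging over $u$, for large $T$,
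\[
\E D_u\le\frac{r^2}k\left(64T+C_W\sqrt{kT}\right)\le65c_0^2.
\]

Let $\bar w$ be the average play, and let $\ell=L\bar w/\max\{1,|L\bar w|\}$. By (\ref{eq:face}), $\ip{u,L\bar w}\le\ip{u,\ell}+C_W\delta(\bar w)$. Under $\mu_u$, the best point has mean gain at least $1/4+r$. Once $rC_W\le1/4$, the regret under $\mu_u$ is therefore at least
\[
T\,\E_{\mu_u}\left[\tfrac14\delta(\bar w)+r-r\ip{u,L\bar w}\right]\geq rT\left(1-\E_{\mu_u}\ip{u,\ell}\right).
\]
By Lemma~\ref{lem:tv}, $\E_{\mu_u}\ip{u,\ell}\le\E_{\mu_0}\ip{u,\ell}+6D_u^{1/3}$. The first term averages to zero over $u$, and the second averages to at most $1/2$ for small $c_0$. So some $u$ gives regret at least $rT/2\geq c\sqrt{dT}$. \qed

\begin{thebibliography}{99}
\bibitem{AR} J.~Abernethy and A.~Rakhlin. Beating the adaptive bandit with high probability. \emph{COLT}, 2009.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
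\bibitem{BCK} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem{BCL} S.~Bubeck, M.~Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem{CL99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 1999.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DHK} V.~Dani, T.~Hayes, and S.~Kakade. The price of bandit information for online optimization. \emph{NIPS}, 2007.
\bibitem{EPM} D.~Ezer, A.~Peled-Cohen, and Y.~Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.
\bibitem{GSE} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
\bibitem{Gol} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 2010.
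\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
\bibitem{KRAP} T.~Kerdreux, C.~Roux, A.~d'Aspremont, and S.~Pokutta. Linear bandits on uniformly convex sets. arXiv:2103.05907, 2021.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
\bibitem{MMRZ} M.~Martin, P.~Mertikopoulos, T.~Rahier, and H.~Zenati. Nested bandits. \emph{ICML}, 2022.
\bibitem{Mayo} J.~J.~Mayo. Curvature-matched exploration: high-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.
\bibitem{MPVX} G.~Miller, R.~Peng, A.~Vladu, and S.~C.~Xu. Improved parallel algorithms for spanners and hopsets. \emph{SPAA}, 2015.
\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition, 2014.
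\bibitem{Shamir} O.~Shamir. On the complexity of bandit linear optimization. \emph{COLT}, 2015. arXiv:1408.2368.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
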